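# Entanglement Dynamics of GUE Hamiltonians without Weingarten Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

**We consider a finite bipartite quantum system that starts in a pure state and evolves under a Hamiltonian from the Gaussian Unitary Ensemble (GUE). We give a short, self-contained proof of the exact formulas of Chernowitz and Gritsev for the average reduced density matrix and the average purity, at all times and all dimensions $d\geq2$. After their equilibrium values are subtracted, the two quantities are spherical harmonics on the space of pure states. Averaging over eigenbases therefore multiplies each by a single number, which is found by taking a trace. This replaces the usual sum over $576$ pairs of permutations. The average over energies then needs one Gaussian integral and one determinant.**

## 1 Introduction

Random Hamiltonians are among the few models in which the growth of entanglement can be followed exactly at finite size. For the GUE, Chernowitz and Gritsev [1] expressed the average state and the average purity of a subsystem through one explicit matrix function $F(t)$. Their answers are compact, but the derivation is long. The purity is of degree eight in the eigenvectors of the Hamiltonian and their conjugates. Its average is obtained by contracting a $24\times24$ Weingarten matrix by computer, after which most factors cancel.

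The average over eigenvectors had been found earlier by Vinayak and Žnidarič [2], and for general initial states by Gessner and Breuer [3], in both cases with Weingarten functions of $S_4$. Related calculations use the same tool, or the equivalent inversion of a Gram matrix of permutations [4–7].

Here we avoid that calculation. The key observation is that *the purity minus its Haar mean lies in a single space of spherical harmonics*, because it is invariant under local unitaries. The spectral function $\xi(t)$ of [1] is four times the character of this space, and the denominator $d^2(d-1)(d+3)$ is four times its dimension. We know of no earlier derivation of the purity formula along these lines.

The tools are classical, and we prove what we need of them. The lemma of Section 3.1 is the Funk–Hecke argument for complex spherical harmonics (see [8] for these spaces). Its lowest case is the familiar twirl of a unitary into a depolarizing channel [9]. The same harmonics describe fidelities in isotropic random walks of pure states [10], and the representation that carries the purity occurs in higher-order randomized benchmarking [11]. For the energies we use Andréief's identity as a generating function, in the manner of Tracy and Widom [12]. The resulting determinant is known from the study of Wilson loops [13, 14], and we claim no novelty for that step.

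Section 2 fixes the notation. Section 3 performs the *angular* integral over eigenbases, and Section 4 the *radial* integral over energies. Section 5 assembles the theorem and compares the proofs.

## 2 Setup

### 2.1 Bipartite Systems

Let $\mathcal H=\mathcal H_A\otimes\mathcal H_B$ have finite dimension $d=d_Ad_B\geq2$. The reduced density matrix and the purity of a unit vector $\psi$ are

$$
\rho_A[\psi]=\operatorname{Tr}_B|\psi\rangle\langle\psi|,\qquad \gamma[\psi]=\operatorname{Tr}\big(\rho_A[\psi]^2\big).
$$

We write $\rho_A(t)$ and $\gamma(t)$ for their values at $\psi=e^{-iHt}|1\rangle$. The initial state $|1\rangle$ is any fixed unit vector. In [1] it is a product $|1_A\rangle\otimes|1_B\rangle$.

### 2.2 The Ensemble

We write $H=V\Lambda V^\dagger$ with $\Lambda=\operatorname{diag}(E_1,\dots,E_d)$. In the GUE, $V$ is Haar distributed on $\mathcal U(d)$. The energies are independent of $V$, with joint density proportional to

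$$
\prod_{j<k}(E_j-E_k)^2\prod_jw(E_j),\qquad w(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}. \tag{1}
$$

A different variance only rescales time. Single brackets denote an average over $V$ or over $E$, and double brackets an average over both. As in [1], we set

$$
\iota(t)=\sum_je^{iE_jt},\qquad \chi(t)=|\iota(t)|^2,\qquad \xi(t)=\big|\iota(t)^2+\iota(2t)\big|^2-4|\iota(t)|^2. \tag{2}
$$

## 3 Angular Integral: Harmonics on the Sphere of States

Throughout this section the energies are fixed and arbitrary.

### 3.1 The Functions $\chi(t)$ and $\xi(t)$ as Traces

Give the unit sphere of $\mathcal H$ its uniform probability measure $d\psi$ and the corresponding $L^2$ inner product. Let $P_k$ be the space of functions on the sphere spanned by the monomials

$$
\psi_{i_1}\cdots\psi_{i_k}\,\bar\psi_{j_1}\cdots\bar\psi_{j_k},\qquad i_1\le\dots\le i_k,\quad j_1\le\dots\le j_k. \tag{3}
$$

These form a basis, since a homogeneous polynomial that vanishes on the sphere is zero. Multiplying by $\sum_i|\psi_i|^2=1$ shows that $P_{k-1}\subset P_k$. For $k\geq1$, let $Y_k$ be the orthogonal complement of $P_{k-1}$ in $P_k$. Counting monomials shows that $Y_k\neq0$.

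A unitary $U$ acts on functions by $R_Uf=f\circ U$. This preserves the inner product and each $P_k$, hence each $Y_k$. Take coordinates in which $U=\operatorname{diag}(z_1,\dots,z_d)$. The monomials (3) are then eigenvectors of $R_U$, so its trace on $P_k$ is $|h_k|^2$, where

$$
h_k=\sum_{i_1\le\dots\le i_k}z_{i_1}\cdots z_{i_k}.
$$

Its trace on $Y_k$ is therefore $|h_k|^2-|h_{k-1}|^2$. For $U=e^{-iHt}$ we have $h_0=1$, $\bar h_1=\iota(t)$ and $2\bar h_2=\iota(t)^2+\iota(2t)$, so

$$
\operatorname{Tr}_{Y_1}R_U=\chi(t)-1,\qquad \operatorname{Tr}_{Y_2}R_U=\tfrac14\,\xi(t). \tag{4}
$$

Setting $t=0$ gives

$$
\dim Y_1=d^2-1,\qquad \dim Y_2=\tfrac14\,d^2(d-1)(d+3). \tag{5}
$$

**Lemma.** *For every unitary $U$, every $f\in Y_k$ and every unit vector $\psi$,*

$$
\int_{\mathcal U(d)}f(VUV^\dagger\psi)\,dV=\frac{\operatorname{Tr}_{Y_k}R_U}{\dim Y_k}\,f(\psi). \tag{6}
$$

*Proof.* Let $e=(1,0,\dots,0)$, and let $K$ be the group of unitaries that fix $e$. Functions in $P_k$ ignore the overall phase of $\psi$. A $K$-invariant $f\in P_k$ therefore satisfies

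$$
f(\psi)=f(x,\pm y,0,\dots,0),\qquad x=|\psi_1|,\quad y=\sqrt{1-x^2}.
$$

The right side is homogeneous of degree $2k$ in $(x,y)$, and averaging over the sign leaves only the terms $x^{2k-2j}y^{2j}$. Thus $f$ is a polynomial of degree at most $k$ in $|\psi_1|^2$. If the coefficient of $|\psi_1|^{2k}$ vanishes, then $f\in P_{k-1}$. Since $Y_k\cap P_{k-1}=0$, the $K$-invariant functions in $Y_k$ form a space of dimension at most one. Through the inner product, the same holds for the $K$-invariant linear functionals on $Y_k$.

Now consider the operator $T=\int R_{VUV^\dagger}\,dV$ on $Y_k$. Invariance of the Haar measure under $V\mapsto WV$ gives

$$
T(f\circ W)=(Tf)\circ W\qquad\text{for every unitary }W.
$$

Hence $f\mapsto(Tf)(e)$ is a $K$-invariant functional. So is $f\mapsto f(e)$, which is nonzero because $Y_k\ne0$ and the unitaries act transitively on the sphere. It follows that $(Tf)(e)=cf(e)$ for some constant $c$ and all $f\in Y_k$.

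Replacing $f$ by $f\circ W$ gives $(Tf)(We)=cf(We)$ for every $W$, so $T$ is $c$ times the identity. All the operators $R_{VUV^\dagger}$ have the same trace, and so $c\dim Y_k=\operatorname{Tr}T=\operatorname{Tr}_{Y_k}R_U$. $\square$

### 3.2 Reduced Density Matrix

The entries of $\rho_A[\psi]$ lie in $P_1$. Since $\int\psi_i\bar\psi_j\,d\psi=\delta_{ij}/d$, the mean of $\rho_A[\psi]$ over the sphere is $\mathbb 1_A/d_A$. The entries of $\rho_A[\psi]-\mathbb 1_A/d_A$ are thus orthogonal to the constants, so they lie in $Y_1$. The lemma with $U=e^{-i\Lambda t}$, together with (4) and (5), gives

$$
\langle\rho_A(t)\rangle-\frac{\mathbb 1_A}{d_A}=\frac{\chi(t)-1}{d^2-1}\left(\rho_A(0)-\frac{\mathbb 1_A}{d_A}\right). \tag{7}
$$

### 3.3 Purity

In a product basis,

$$
\gamma[\psi]=\sum_{a,a'=1}^{d_A}\;\sum_{b,b'=1}^{d_B}\psi_{ab}\,\bar\psi_{a'b}\,\psi_{a'b'}\,\bar\psi_{ab'}, \tag{8}
$$

so $\gamma\in P_2$. Let $\bar\gamma=\int\gamma[\psi]\,d\psi$, and consider the traceless matrix

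$$
M=\int\big(\gamma[\psi]-\bar\gamma\big)\,|\psi\rangle\langle\psi|\,d\psi .
$$

Local unitaries $W_A\otimes W_B$ preserve both $\gamma$ and $d\psi$, so they commute with $M$. They also span all operators on $\mathcal H$, because unitaries span the operators on each factor. Hence $M$ is a multiple of the identity, and being traceless it vanishes.

The equation $M=0$ says that $\gamma-\bar\gamma$ is orthogonal to every $\psi_i\bar\psi_j$. In other words, $\gamma-\bar\gamma\in Y_2$. The lemma, with (4) and (5), now gives

$$
\langle\gamma(t)\rangle-\bar\gamma=\frac{\xi(t)}{d^2(d-1)(d+3)}\,\big(\gamma(0)-\bar\gamma\big). \tag{9}
$$

It remains to find the constant $\bar\gamma$, which is due to Lubkin [15]. Let $X\in\mathcal H$ have independent standard complex Gaussian entries, so that $X/\|X\|$ is uniform on the sphere and independent of $\|X\|$. By Wick's rule, the quartic (8) evaluated at $X$ has mean $\sum_{a,a',b,b'}(\delta_{aa'}+\delta_{bb'})=d(d_A+d_B)$, while $\|X\|^4$ has mean $d(d+1)$. Their ratio is

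$$
\bar\gamma=\frac{d_A+d_B}{d+1}. \tag{10}
$$

## 4 Radial Integral: Correlators from One Determinant

We now average $\chi$ and $\xi$ over the density (1). For real $c_1,\dots,c_n$, define the correlator

$$
C(c_1,\dots,c_n)=\Big\langle\sum_{j_1,\dots,j_n\text{ distinct}}\ \prod_{r=1}^ne^{ic_rE_{j_r}t}\Big\rangle .
$$

By symmetry it equals $\frac{d!}{(d-n)!}\big\langle\prod_re^{ic_rE_rt}\big\rangle$ for $n\le d$. It is zero for $n>d$.

### 4.1 Calculation of the $n$-Point Correlators

Define the normalized Hermite polynomials $\phi_\mu$, of degree $\mu$, by $e^{ux-u^2/2}=\sum_\mu\phi_\mu(x)\,u^\mu/\sqrt{\mu!}$. In the Gaussian integral

$$
\int e^{itx}\,e^{ux-u^2/2}\,e^{vx-v^2/2}\,w(x)\,dx=e^{-t^2/2}\,e^{uv+itu+itv},
$$

compare the coefficients of $u^\mu v^\nu$. This gives

$$
F_{\mu\nu}(t):=\int e^{itx}\phi_\mu\phi_\nu\,w\,dx
=e^{-t^2/2}\sqrt{\mu!\,\nu!}\sum_{\alpha=0}^{\min(\mu,\nu)}\frac{(it)^{\mu+\nu-2\alpha}}{\alpha!\,(\mu-\alpha)!\,(\nu-\alpha)!}. \tag{11}
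$$

Let $F(t)$ be the $d\times d$ matrix with these entries, $0\le\mu,\nu\le d-1$. Note that $F(0)=\mathbb 1$.

By row operations on the Vandermonde determinant, (1) is proportional to $\det[\phi_\mu(E_j)]^2\prod_jw(E_j)$. For a bounded continuous function $g$, put $N_{\mu\nu}=\int g\,\phi_\mu\phi_\nu\,w\,dx$. Expanding both determinants gives Andréief's identity:

$$
\frac1{d!}\int\det[\phi_\mu(E_j)]^2\prod_jg(E_j)w(E_j)\,dE_j
=\frac1{d!}\sum_{\sigma,\sigma'}\operatorname{sgn}(\sigma\sigma')\prod_{\mu}N_{\sigma(\mu)\sigma'(\mu)}=\det N .
$$

For $g=1$ this equals $1$, so the left side is the normalized average $\langle\prod_jg(E_j)\rangle$. Choose $g(x)=1+\sum_ma_me^{imtx}$, where $m$ runs over a finite set containing $c_1,\dots,c_n$. Then

$$
\Big\langle\prod_{j=1}^d\Big(1+\sum_ma_me^{imE_jt}\Big)\Big\rangle=\det\Big(\mathbb 1+\sum_ma_mF(mt)\Big). \tag{12}
$$

The right side is the generating function of [1].

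Apply $\partial_{a_{c_1}}\cdots\partial_{a_{c_n}}$ at $a=0$. Each factor on the left is affine in $a$, so the derivatives must act on distinct factors, and the result is $C(c_1,\dots,c_n)$. On the right they must likewise act on distinct rows $\nu_1,\dots,\nu_n$. The other rows become rows of the identity matrix, which leaves an $n\times n$ minor. Thus

$$
\begin{aligned}
C(c_1,\dots,c_n)&=\sum_{\nu_1,\dots,\nu_n=0}^{d-1}\ \det_{1\le r,s\le n}F_{\nu_r\nu_s}(c_rt)\\
&=\sum_{\sigma\in S_n}\operatorname{sgn}\sigma\prod_{\text{cycles }(r_1\cdots r_l)\text{ of }\sigma}\operatorname{Tr}\big[F(c_{r_1}t)\cdots F(c_{r_l}t)\big].
\end{aligned} \tag{13}
$$

In the first line we have admitted repeated indices, since they give two equal columns and contribute zero. The second line is the Leibniz expansion of the first.

### 4.2 Averages of $\chi(t)$ and $\xi(t)$

By (11), $F_{\mu\nu}(-t)=(-1)^{\mu+\nu}F_{\mu\nu}(t)$. Every trace in (13) is therefore even in $t$. Separating the diagonal terms of $\chi$ gives

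$$
\langle\chi(t)\rangle=d+C(1,-1)=d+\big(\operatorname{Tr}F(t)\big)^2-\operatorname{Tr}\big[F(t)F(-t)\big]. \tag{14}
$$

For $\xi$, we rewrite (2) as

$$
\tfrac14\xi(t)+\chi(t)=\sum_{j\le k}\ \sum_{l\le m}e^{i(E_j+E_k-E_l-E_m)t}
$$

and compare the multisets $\{j,k\}$ and $\{l,m\}$.

- Equal multisets contribute $d(d+1)/2$.
- Unequal multisets with a common index contribute $d\,C(1,-1)$ on average, since the common index cancels and can take $d$ values.
- Disjoint multisets contribute $C(2,-2)+\frac12C(2,-1,-1)+\frac12C(1,1,-2)+\frac14C(1,1,-1,-1)$ on average. Each unordered pair of distinct indices supplies a factor $\frac12$.

The two three-point correlators agree, by evenness in $t$. Subtracting (14), we obtain

$$
\langle\xi(t)\rangle=2d(d-1)+4(d-1)\,C(1,-1)+4\,C(2,-2)+4\,C(2,-1,-1)+C(1,1,-1,-1). \tag{15}
$$

## 5 Final Results and Discussion

### 5.1 GUE-averaged Reduced Density Matrix and Purity

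Since $V$ and $E$ are independent, we may average (7) and (9) over the energies. Inserting (10) completes the proof of the following.

**Theorem.** *Let $d=d_Ad_B\geq2$, let $H$ be drawn from the GUE of Section 2.2, and let the initial state be any fixed pure state. For every real $t$,*

$$
\langle\langle\rho_A(t)\rangle\rangle=\frac{\langle\chi(t)\rangle-1}{d^2-1}\,\rho_A(0)+\frac{d^2-\langle\chi(t)\rangle}{d^2-1}\,\frac{\mathbb 1_A}{d_A}, \tag{16}
$$

$$
\langle\langle\gamma(t)\rangle\rangle=\frac{\langle\xi(t)\rangle}{d^2(d-1)(d+3)}\left(\gamma(0)-\frac{d_A+d_B}{d+1}\right)+\frac{d_A+d_B}{d+1}. \tag{17}
$$

*Here $\langle\chi(t)\rangle$ and $\langle\xi(t)\rangle$ are given by (14) and (15), with the correlators (13) and the matrix (11).*

For a product initial state, $\rho_A(0)=|1_A\rangle\langle1_A|$ and $\gamma(0)=1$. Equations (16) and (17) are then the two main results of [1], stated in its Sections 5.1 and 5.2.

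For comparison with the expressions there, we write out the cases of (13) that enter (15). With $F_c=F(ct)$ and $\tau=\operatorname{Tr}F_1$,

$$
\begin{aligned}
C(c,-c)={}&(\operatorname{Tr}F_c)^2-\operatorname{Tr}[F_cF_{-c}],\\[2pt]
C(2,-1,-1)={}&\big(\tau^2-\operatorname{Tr}[F_{-1}^2]\big)\operatorname{Tr}F_2-2\tau\operatorname{Tr}[F_2F_{-1}]+2\operatorname{Tr}[F_2F_{-1}^2],\\[2pt]
C(1,1,-1,-1)={}&\tau^4-2\tau^2\operatorname{Tr}[F_1^2]-4\tau^2\operatorname{Tr}[F_1F_{-1}]+8\tau\operatorname{Tr}[F_1^2F_{-1}]\\
&+\big(\operatorname{Tr}[F_1^2]\big)^2+2\big(\operatorname{Tr}[F_1F_{-1}]\big)^2-4\operatorname{Tr}[F_1^2F_{-1}^2]-2\operatorname{Tr}[(F_1F_{-1})^2].
\end{aligned}
$$

Since $F(t)\to0$ as $t\to\infty$, the coefficients of $\rho_A(0)$ and $\gamma(0)$ in the theorem tend to $1/(d+1)$ and $2/\big(d(d+3)\big)$. These are the late-time values found in [1].

### 5.2 Conclusions

The angular integral needed only invariance of measures, finite-dimensional linear algebra and a Gaussian fourth moment. The Weingarten formula, its table of values and the sum over $S_4\times S_4$ used in [1–3] have all been removed, and no theorem of representation theory takes their place. The radial integral dispenses with Dyson's kernel formula, the Christoffel–Darboux identity and the tabulated Hermite–Laguerre integrals quoted in [1].

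The proof also explains two features that were observed in [1] after the computation. The functions $\chi$ and $\xi$ do not depend on the bipartition, because the spaces $Y_1$ and $Y_2$ do not. The Weingarten denominator $d^2(d^2-1)(d^2-4)(d^2-9)$ collapses to $d^2(d-1)(d+3)$ in (9), because the only division required is by $\dim Y_2$.

Finally, (7) and (9) hold for each fixed spectrum. They therefore apply to any ensemble whose eigenbasis is Haar distributed and independent of the energies, including the Poissonian ensemble of [1]. Only the averages of $\chi$ and $\xi$ change.
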